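# AKAIKE'S CRITERION IS ASYMPTOTICALLY EFFICIENT FOR NORMAL MIXTURE SIEVES

Claude

*Autonomous unpublished manuscript*

A sieve estimator is not defined until the size of the sieve has been chosen. For mixtures of normal kernels the usual derivation of Akaike's criterion fails, because the model is singular and its dimension is unbounded. We prove that its conclusion holds nevertheless, for univariate mixtures with a common variance. We assume that the true density is bounded, that it is supported on a compact interval where some negative power of it is integrable, and that its Fourier tail has an exact polynomial order. The kernel width may be as small as $n^{-\gamma}$, where $\gamma$ depends on that negative power; any $\gamma<1$ is allowed if the density is bounded below on its support. Uniformly over all stationary points of the likelihood, the optimism of a fit with $k$ kernels is then $2k$, up to an error negligible beside $n$ times its Kullback–Leibler loss. Hence Akaike's criterion selects a fit whose loss is asymptotically that of the best candidate. This applies to the convolution sieve, to finite mixtures with estimated variance, and to arbitrary fixed points of the EM algorithm.

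*Key words and phrases.* Method of sieves, Akaike's criterion, normal mixtures, maximum likelihood, density estimation.

## 1. Introduction.

Let $X_1,\dots,X_n$ be an iid sample from an unknown density $f$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Following Grenander (1981), one can estimate $f$ by maximizing the likelihood over the convolution sieve

$$S_\sigma=\{\phi_\sigma*G:\ G\text{ a probability measure}\}.$$

One can also fix the number of kernels and maximize over

$$\tilde S_k=\Big\{\sum_{j=1}^k p_j\,\phi_\sigma(\cdot-y_j)\Big\},$$

where the weights, the centres and the common width are all free. Either way the estimator is a finite mixture, and it depends critically on the sieve parameter.

Geman and Hwang (1982) studied the first sieve and equal-weight versions of both. In their simulations the fitted kernels coalesced into a small number of distinct ones. They singled out the choice of sieve size as the most pressing question left by their consistency theory. They named two candidate methods, cross-validation and Akaike's criterion, for neither of which they had a mathematical justification.

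A mixture $g$ with $k(g)$ distinct kernels has $2k(g)$ parameters, so Akaike's (1974) rule is to maximize

$$\sum_{i=1}^n\log g(X_i)-2k(g).\tag{1.1}$$

There is good reason to distrust it. The information matrix degenerates when kernels overlap. Even a single superfluous kernel can raise the log likelihood by an amount unbounded in probability (Hartigan, 1985). In the convolution sieve $k(g)$ is not the dimension of a model at all, but an outcome of the optimization.

We shall show that (1.1) is nevertheless correct, constant included. Let $K$ denote Kullback–Leibler loss. Under the conditions of Section 3, the selected estimator $\hat g$ satisfies

$$K(\hat g)\big/\inf_g K(g)\to1\quad\text{in probability},\tag{1.2}$$

where the infimum is over the candidates. The candidates need not be global maxima of the likelihood. Any family of stationary points with widths in the permitted range will do.

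Here is the reason. Put $\Omega=\sqrt{\log(n\sigma)}/\sigma$. Above the frequency $\Omega$ the kernel damps everything below the noise level, so $g$ cannot follow the data there. Wherever the fit is good, positivity of the weights forces about $\Omega/2\pi$ kernels per unit length, or more. Each kernel is a double zero of an entire function, the directional derivative of the likelihood. Jensen's formula shows that there is no room for further zeros. It also shows that this function is so small that $g$ must follow the data at the frequencies below $\Omega$. Thus $g$ spends $\Omega/\pi$ degrees of freedom per unit length, which is two for each kernel.

Section 2 fixes the notation. Section 3 contains the main results and reduces them to two propositions, which are proved in Sections 4 and 5. Section 6 applies the results to the two sieves. Section 7 works out an example in which Schwarz's criterion loses a factor $\sqrt{\log n}$ to Akaike's.

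Several lines of work are related. Efficiency in the sense of (1.2) goes back to Shibata (1981) and Li (1987) for regression. Stone (1984) treated cross-validated kernel estimators, whose consistency had been studied by Chow, Geman and Wu (1983), and Hall (1990) treated Akaike's criterion for histograms. In all these problems the candidates are linear in the data. For normal mixture sieves, Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001) obtained rates of convergence. Maugis-Rabusseau and Michel (2013) proved that a penalized likelihood adapts up to logarithmic factors, with an unspecified constant in the penalty. Recovering the order of a true finite mixture (Keribin, 2000) is a different problem; Celeux, Frühwirth-Schnatter and Robert (2018) survey both. We know of no earlier proof of (1.2) for normal mixtures.

As to method, Polyanskiy and Wu (2020) used Jensen's formula to bound the number of kernels when the width is fixed. Han, Shen and Wu (2026) combined it with a small-ball estimate for the noise. We borrow both ideas. Their upper bounds hold up to constant factors, whereas we need matching bounds with the exact constant. Our bound on the weights is the classical Christoffel bound from quadrature theory, and Ma, Wu and Yang (2024) use trigonometric moments for a related purpose. Han, Martínez León and Qian (2026) give local risk bounds for fixed width. Finally, Poon and Peyré (2019) found that the degrees of freedom of convex off-the-grid least squares are in general strictly fewer than the number of fitted parameters. For the present sieves any such deficit is asymptotically negligible.

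## 2. Definitions and notation.

We write $\mathcal Fu(\xi)=\int e^{-i\xi x}u(x)\,dx$, and $c,C$ denote positive constants that may change from line to line. "With high probability" means on events whose probabilities tend to one. Inequalities are asserted for large $n$.

(a) A *mixture* is a density $g=\phi_\sigma*G$, where $G=\sum_{j=1}^kp_j\delta_{y_j}$ has distinct centres and positive weights. We write $k=k(g)$ and $\sigma=\sigma(g)$.

(b) The *loss* is $K=K(g)=\int f\log(f/g)=\int\kappa(f,g)$, where
$$\kappa(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2 .$$

(c) The log likelihood ratio is $\ell(g)=\sum_i\log(g/f)(X_i)$. The *optimism* is $\nu(g)=\ell(g)+nK(g)$, the excess of $\ell(g)$ over its expected value on a fresh sample.

(d) Let $D(y)=n^{-1}\sum_i\phi_\sigma(X_i-y)/g(X_i)$. The mixture is *stationary* if
$$D(y_j)=1,\qquad D'(y_j)=0,\qquad j=1,\dots,k.$$
These are the likelihood equations for the weights and centres. The second makes each centre a weighted average of the observations.

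(e) $k_\sigma=\sqrt{\log(n\sigma)}/(2\pi\sigma)$.

The remaining notation is used only in proofs, where $f$ is supported on $[0,1]$ and $n^{-\gamma}\le\sigma\le1$ with $\gamma<1$.

(f) Let $m$ be the least integer of the form $\lceil(1+1/\log n)^j\rceil$ that is at least $1/\sigma$. Only $O(\log^2n)$ values of $m$ occur. Put
$$v=m\sigma,\qquad N=n/m,\qquad \omega=\sqrt{\log N},\qquad \rho=N^{-1/2}=e^{-\omega^2/2}.$$
Then $1\le v\le1+1/\log n+\sigma\le3$ and $\log N\asymp\log n$.

(g) We stretch the axis by the factor $m$ and keep the same letters. Thus $T_i=mX_i$, while $f(t)$, $g(t)$, $D(t)$ denote the old functions at $t/m$. Now $g=\phi*G$, where $\phi=\phi_v$ and $G$ has total mass $m$. Put
$$P_n=N^{-1}\sum_i\delta_{T_i},\qquad Z=P_n-f\,dt .$$
For a set $U$ let $k_U$ be the number of centres in $U$, and
$$K_U=N\int_U\kappa(f,g),\qquad \nu_U=N\int_U\log(g/f)\,dZ .$$
Then $K_{\mathbb R}=nK$ and $\nu_{[0,m]}=\nu$. A *cell* is one of the $m$ intervals $[j,j+1)$ in $[0,m]$. We write $\|u\|_I=\sup_I(|u|+|u'|)$.

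(h) Let $r=P_n/g-dt$ and $\Psi(z)=D(z)-1=\int\phi(t-z)\,r(dt)$. This function is entire. If $g$ is stationary, every centre is a zero of $\Psi$ of order at least two. For real $y,\xi$,
$$\Big|\int e^{i\xi t}\phi(t-y)\,r(dt)\Big|=e^{-v^2\xi^2/2}\,|\Psi(y+iv^2\xi)|.\tag{2.1}$$

(i) $\chi$ is a fixed function whose transform is smooth and even, takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

## 3. General results.

We impose two conditions on the true density.

**CONDITION C1.** $f$ is bounded, vanishes outside $[0,1]$, and $\int_0^1f^{-p}<\infty$ for some $p>0$.

**CONDITION C2.** For some $\beta\in(0,\infty)$,
$$\tau(T):=\int_{|\xi|>T}|\mathcal Ff|^2=T^{-2\beta+o(1)}\qquad(T\to\infty).$$

Fix $0<\gamma<p/(p+1)$. Let $\mathcal S_n$ be the set of all stationary mixtures with $n^{-\gamma}\le\sigma\le1$.

**THEOREM 1.** *Assume C1 and C2. For every $\epsilon>0$ there is $c>0$ such that, with high probability, every $g\in\mathcal S_n$ satisfies*
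$$|\nu(g)-2k(g)|\le\epsilon\,nK(g),\tag{3.1}$$
$$|k(g)-k_\sigma|\le\epsilon k_\sigma+n^{1-c}K(g),\tag{3.2}$$
$$nK(g)\ge\max\{(1-\epsilon)k_\sigma,\ n^c\}.\tag{3.3}$$

**THEOREM 2.** *Assume C1 and C2, and fix $\lambda>1$. Let $\mathcal C_n$ be any nonempty subset of $\mathcal S_n$, possibly depending on the data. Let $\hat g$ maximize $\sum_i\log g(X_i)-\lambda k(g)$ over $\mathcal C_n$, to within $1$. Then*
$$\frac{K(\hat g)}{\inf_{\mathcal C_n}K}\le\max\Big\{\lambda-1,\ \frac1{\lambda-1}\Big\}+o_P(1).$$
*In particular, Akaike's choice $\lambda=2$ satisfies (1.2).*

**REMARK 1.** If $f$ has bounded variation and is bounded below on $[0,1]$, then C2 holds with $\beta=\frac12$ (see Section 7), and any $\gamma<1$ is allowed. For the beta$(a,b)$ density with $a,b\ge1$, we have $\beta=\min(a,b)-\frac12$, and any $\gamma<1/\max(a,b)$ is allowed. The interval $[0,1]$ is only a normalization. The criterion uses neither the support nor $\beta$.

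**REMARK 2.** Inequality (3.2) quantifies the coalescence of kernels. Every stationary mixture with $K\le n^{o(1)}/(n\sigma)$ has $(1+o(1))\sqrt{\log(n\sigma)}/(2\pi\sigma)$ distinct kernels.

**REMARK 3.** Some restriction like C1 is to be expected, since Kullback–Leibler loss is sensitive to sparsely sampled regions (Hall, 1987). We make no claim for unbounded supports, unequal variances, higher dimensions, or the equal-weight sieves, whose maxima need not be stationary in the weights.

**PROOF OF THEOREM 2.** By (3.1), uniformly over $\mathcal S_n$,
$$-\ell+\lambda k=(1+o_P(1))\,nK+(\lambda-2)k .$$
By (3.2) and (3.3), $0\le k\le(1+o_P(1))nK$. So $(-\ell+\lambda k)/(nK)$ lies between $\min(1,\lambda-1)-o_P(1)$ and $\max(1,\lambda-1)+o_P(1)$. The tolerance $1$ is negligible by (3.3). □

Theorem 1 rests on two propositions. The first is crude but holds everywhere. The second is sharp and holds on most of the interval. Both assume C1 and C2. Put $\Lambda=(\log n)^7$ and $c_1=1/(4\beta+4)$.

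**PROPOSITION 1.** (i) *Uniformly over mixtures with $n^{-\gamma}\le\sigma\le1$, we have $K\ge m^{-2\beta}n^{-o(1)}$.*

(ii) *With high probability, for every $g\in\mathcal S_n$ and every union $U$ of cells,*
$$|\nu_U|\le\Lambda\big(|U|+\sqrt{|U|\,nK}\big)+\frac{C\,nK}{\log n},\qquad k_U\le\Lambda|U|+n^{1-c}K .$$

**PROPOSITION 2.** *For every small $\epsilon>0$ there are $\delta,c>0$ such that the following holds with high probability. Let $g\in\mathcal S_n$ have $m>n^{c_1}$, and put $R=\lfloor N^\delta\rfloor$ and $d=\omega R/2\pi$. Apart from a union $U$ of cells with $|U|\le n^{-c}(m+nK)$, the interval $[0,m)$ is a union of blocks $B=[jR,(j+1)R)$ on which*
$$|k_B-d|\le C\epsilon d,\qquad K_B\ge(1-C\epsilon)d,\qquad|\nu_B-2d|\le C\sqrt\epsilon\,K_B .\tag{3.4}$$
*Here $C$ is an absolute constant.*

**PROOF OF THEOREM 1.** If $m\le n^{c_1}$, Proposition 1(i) gives $m\le n^{-1/3}nK$. Apply Proposition 1(ii) with $U=[0,m)$. Then $\nu=o(nK)$, while $k$ and $k_\sigma$ are at most $n^{1-c}K$. This proves all three assertions.

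If $m>n^{c_1}$, summing the middle inequality of (3.4) over the blocks gives
$$(1-C\epsilon)\,\omega(m-|U|)/2\pi\le nK .$$
Since $\omega\to\infty$, it follows that $m\le nK$, and hence $|U|\le2n^{1-c}K$. Also $\omega m/2\pi\sim k_\sigma$, which gives (3.3). Now sum the other two inequalities of (3.4), and bound $\nu_U$ and $k_U$ by Proposition 1(ii). This gives (3.1) and (3.2), after renaming $\epsilon$. □

## 4. Bounds valid on every cell.

We prove Proposition 1.

*The approximation error.* For this paragraph use the original axis. Let $T=m\log n$, and let $\Pi$ be the Fourier multiplier $1-\mathcal F\chi(\xi/2T)$. It is self-adjoint, a contraction on $L_2$, and uniformly bounded on $L_\infty$. Moreover
$$\|\Pi g\|_2^2\le me^{-\log^2n},\qquad\|\Pi f\|_2^2\ge\tau(2T)/2\pi\ge m^{-2\beta}n^{-o(1)} .$$
Use the identity
$$f-g=2\sqrt f(\sqrt f-\sqrt g)-(\sqrt f-\sqrt g)^2\tag{4.1}$$
to obtain
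$$\|\Pi f\|_2^2=\int(\Pi^2f)(f-g)+\int(\Pi f)(\Pi g)\le C\|\Pi f\|_2\big(\sqrt K+\|\Pi g\|_2\big)+CK .$$
Thus $\|\Pi f\|_2^2\le CK+C\|\Pi g\|_2^2$, and (i) follows.

*Some events of high probability.* Put $H=\log n$. Let $n_J=N\int_Jf$ be the expected count in the cell $J$. By C1 and Hölder's inequality, $n_J\ge cnm^{-1-1/p}\ge n^{c_2}$ for some $c_2>0$.

Bernstein's inequality and a union bound show that, with high probability, for all $m$, all cells $J$ and all intervals $I\subset J$,
$$|NZ(J)|\le Hn_J^{1/2},\qquad|Z(I)|\le\rho H .$$
(For the second bound take endpoints on a grid of mesh $1/n$ and use monotonicity.) In particular every cell contains an observation. Integration by parts gives
$$\Big|\int_Iu\,dZ\Big|\le2\rho H\|u\|_I .\tag{4.2}$$
We may also assume that $f(T_i)\ge n^{-2}$ for all $i$.

Let $x_J$ be the midpoint of $J$, and let $\psi_J(t)=\exp\{-(t-x_J)^2/2+iHt\}$. For any complex $z$, the set of $t\in J$ with $|\psi_J(t)-z|\le n^{-8}$ has length $O(n^{-4})$, as one sees from the modulus alone. Condition on all observations but one. The probability that $J$ contains an observation and $|\sum_i\psi_J(T_i)|\le n^{-8}$ is then $O(n^{-3})$. So we may assume that
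$$\Big|\int\psi_J\,dP_n\Big|\ge n^{-9}\quad\text{for all }m\text{ and }J.\tag{4.3}$$

*Deep cells.* Define $h\ge0$ by $g(t)=m\phi(h(t))$. This function is 1-Lipschitz (compare Jiang and Zhang, 2009). Indeed, let $Y$ have law $\phi(t-y)G(dy)/g(t)$. Jensen's inequality gives $E(Y-t)^2\le h(t)^2$, and $|hh'|=v^2|g'/g|=|E(Y-t)|$.

Let $h_J=\inf_Jh$, and call $J$ *deep* if $h_J\ge H$. On a deep cell the log-sum inequality gives
$$K_J\ge n_J\big(h_J^2/18-2H-1\big)\ge n_Jh_J^2/20 .\tag{4.4}$$
There $\log g=-h_J^2/2v^2+O(h_J)$. Also $|\log f(T_i)|\le2H$ and $N\int_Jf|\log f|\le2Hn_J+1$. Hence
$$|\nu_J|\le h_J^2Hn_J^{1/2}+Cn_Jh_J\le CK_J/H .$$

*The other cells.* If $J$ is not deep, then $e^{-H^2}\le g\le n$ on $J$. Every $g$ extends to an entire function bounded by $Cm$ on the disc $|z-x_J|\le2$. Truncate the Taylor series at degree $CH^2$ and round the coefficients. This shows that these functions have a nonrandom net of $\exp(CH^4)$ members, with accuracy $e^{-2H^2}$ on $J$. Passing to the net changes $\nu_J$ and $K_J$ by at most $1$.

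For a member of the net let $u=\log(g/f)$. The set $\{f<n^{-2}\}$ contains no observation and contributes at most $1$ to $\nu_J$. Elsewhere $|u|\le2H^2$. Since $\kappa=f(e^u-1-u)$ and $u^2\le C(1+|u|)(e^u-1-u)$, the variance of the remaining sum is at most $CH^2K_J$. Bernstein's inequality and a union bound give, simultaneously for all such $g$ and $J$,
$$|\nu_J|\le CH^3\sqrt{K_J}+CH^6 .$$
Summing over cells proves the bound on $\nu_U$.

*The number of centres.* Let $g\in\mathcal S_n$, and let the cell $J$ contain a centre $x$. Since $D(x)=1$, an observation in $J$ has $g(T_i)\ge\phi(1)/N$. Therefore $h\le H/6$ on $J$.

We first find a point near $J$ where $\Psi$ is not too small. A Gaussian integral gives $|\int\psi_Jg|\le me^{-H^2/4}$. By (4.3), the quantity
$$\int\psi_J\,d(P_n-g)=\int G(dy)\int\psi_J(t)\phi(t-y)\,r(dt)\tag{4.5}$$
has modulus at least $n^{-9}/2$.

Centres with $|y-x_J|>H$ contribute $O(e^{-cH^2})$ to (4.5). This is clear for the Lebesgue part of $r$. For the part $P_n/g$, if $|t-x_J|>H/3$ then $|\psi_J(t)|\le e^{-H^2/18}$. Otherwise $h(t)\le H/2$, and such centres carry a fraction at most $\phi(2H/3)/\phi(H/2)$ of $g(t)$.

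Hence the inner integral in (4.5) has modulus at least $n^{-11}$ at some centre $y$ with $|y-x_J|\le H$. Now $\psi_J$ is an average of unimodular multiples of $e^{i\xi t}$, with $\xi\sim N(H,1)$. The left side of (2.1) is at most $D(y)+1=2$. So (2.1) yields a point $z_0$ with
$$|z_0-x_J|\le20H,\qquad|\Psi(z_0)|\ge n^{-12}.$$

Next we bound $\Psi$ from above. Let
$$\Delta_J=\max\{h(T_i):\ |T_i-x_J|\le h(T_i)+70H\},$$
and take a real $y$ with $|y-x_J|\le70H$. The observations with $|T_i-y|\ge h(T_i)$ contribute at most $1$ to $D(y)$. For the others,
$$\phi(T_i-y)/\phi(T_i-x)\le e^{|y-x||T_i-x|}\le e^{CH(H+\Delta_J)} .$$
We have $D(x)=1$ and $|D(y+iu)|\le e^{u^2/2}D(y)$. It follows that $\log|\Psi|\le CH(H+\Delta_J)$ on the disc $|z-z_0|\le50H$. By Jensen's formula the concentric disc of radius $25H$, which contains $J$, has at most $CH(H+\Delta_J)$ zeros.

Finally, if $\Delta_J>2H$, the maximum defining it is attained in a deep cell $J'$, with $\Delta_J\le h_{J'}+1$. Each $J'$ arises from at most $Ch_{J'}$ cells $J$. By (4.4), these values of $\Delta_J$ sum to at most
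$$C\sum_{J'\text{ deep}}h_{J'}^2\le Cn^{1-c_2}K .$$
This proves the bound on $k_U$. □

## 5. The analysis of a good block.

We prove Proposition 2. Now $v\le1+2/\log n$, so $v^2\omega^2=\omega^2+O(1)$. Put $b=\min(\beta,1)$ and take $\epsilon\le\min(1/100,\ bc_1/10)$.

In this section the exponents in expressions $R^C$ are absolute. We choose $\delta$ so small that $R^C\le N^{\epsilon^4}$ for each of the finitely many that occur. Powers of $\log n$, and constants depending on $f$ or $\epsilon$, are eventually smaller than any power of $R$. We write $jB$ for the interval concentric with $B$ and $j$ times as long.

**Filters.** Call $\Theta$ a *filter of size $M$* if, for every $j$,
$$|\Theta(t)|+|\Theta'(t)|+|\Theta''(t)|\le C_jM(\log n)^{C_j}(1+|t|)^{-j}.$$
The sizes stated below follow by integrating by parts in the Fourier inversion formula. All sizes, and the masses of unit intervals under all measures that we filter, are at most polynomial in $n$. Contributions from distances of order $R$ or more are therefore *negligible*, meaning $O(n^{-j})$ for every $j$.

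We use filters $A$, $A^+$ and $F$ whose transforms are fixed smooth even functions of $\xi/\omega$.

- $0\le\mathcal FA\le1$; it equals $1$ for $|\xi|\le(1-7\epsilon)\omega$ and $0$ for $|\xi|\ge(1-6\epsilon)\omega$.
- $0\le\mathcal FA^+\le1$; it equals $1$ for $|\xi|\le(1+\epsilon)\omega$ and $0$ for $|\xi|\ge(1+2\epsilon)\omega$.
- $F(t)=\omega\,\eta(\omega t)^2/\int\eta^2$. Here $\mathcal F\eta$ is smooth and even with values in $[0,1]$; it equals $1$ for $|\xi|\le\frac12-\epsilon$ and $0$ for $|\xi|\ge\frac12(1-\epsilon)$.

Put $Q=A^+-A$. Then
$$(1-7\epsilon)\omega/\pi\le A(0)\le\omega/\pi,\qquad\|A\|_2^2\le\omega/\pi,\qquad\|Q\|_2^2\le9\epsilon\omega/\pi .$$
Also $F\ge0$, $\int F=1$, $F(0)\ge(1-2\epsilon)\omega/2\pi$, and $F\ge c\omega$ on $[-1/\omega,1/\omega]$.

Define $\tilde F$ and $\tilde A$ by $\phi*\tilde F=F$ and $\phi*\tilde A=A$. Since $\mathcal F\phi=e^{-v^2\xi^2/2}$, the filters
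$$\phi-A^+*\phi,\quad\tilde F,\quad\tilde A\qquad\text{have sizes}\qquad\rho N^{-\epsilon},\quad\rho^{-1}N^{-\epsilon/2},\quad\rho^{-1}N^{-5\epsilon}.\tag{5.1}$$

**Regular blocks.** Let $f_0=\chi*f$, and let $a$ be the value of $f_0$ at the midpoint of $B$. Call $B$ *regular* if
$$9B\subset[0,m],\qquad\sup_{9B}|f_0'|\le N^{-2\epsilon},\qquad N\int_{9B}(f-f_0)^2\le R^{6/5},\qquad a\ge R^{-1/10}.$$
The irregular blocks have total length at most $n^{-c}(m+nK)$. We take the four conditions in turn.

1. The first excludes length at most $10R$.
2. By C2, $\|f_0''\|_2^2\le\|f_0'\|_2^2\le Cm^{1-b}$. So $\sum_J\sup_J|f_0'|^2\le Cm^{1-b}$, and the second excludes length at most $CRN^{4\epsilon}m^{1-b}\le Cm^{1-b/2}$.
3. By C2 and Proposition 1(i), $N\|f-f_0\|_2^2\le n\tau(m/2)\le n^{o(1)}nK$. So the third excludes length at most $R^{-1/5}n^{o(1)}nK$.
4. If only the fourth fails, the average of $f$ over $B$ is at most $2R^{-1/10}$. By C1 and convexity, such blocks have total length at most $CmR^{-p/10}$.

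On a regular block,
$$\|f_0-a\|_{9B}\le6RN^{-2\epsilon},\qquad\int_{9B}|f-a|\le N^{-\epsilon}.$$

**Typical blocks.** Put $\xi_0=(1+3\epsilon)\omega$ and
$$\psi_y(t)=\phi_{\sqrt2}(t-y)e^{i\xi_0t},\qquad u_B=\log(f_0/f)+(A^+*f-f_0)/a .$$
Call a regular block *typical* if
$$\Big|\frac Na\int_B(A*Z)\,dZ-A(0)R\Big|\le R,\tag{5.2}$$
$$\frac Na\|\Theta*(1_BZ)\|_2^2\le(\|\Theta\|_2^2+1)R\qquad(\Theta=A,Q),\tag{5.3}$$
$$\Big|N\int_Bu_B\,dZ\Big|\le R,\tag{5.4}$$
$$\Big|\int\psi_y\,d(P_n-f_0)\Big|\ge\rho R^{-2}\quad\text{for every integer }y\in2B.\tag{5.5}$$
None of these involves $g$ except through $m$. We claim that each fails with probability $O(R^{-1/2})$.

The statistics in (5.2) and (5.3) have the form $N\iint q\,dZ\,dZ$, with
$$|q(t,t')|\le M1_B(t)(1+|t-t'|)^{-2},\qquad M=C\omega R^{1/10}.$$
Such a statistic equals $N^{-1}\sum_{i,j}\bar q(T_i,T_j)$, where $\bar q$ is $q$ centred in each variable. Its off-diagonal part has second moment at most $2\iint q^2ff\le CM^2R$. Its diagonal part is $\int q(t,t)\,dP_n+O(M)$, and this integral has variance $O(M^2R/N)$. Chebyshev's inequality gives the claim.

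For (5.4), use $f\log^2(f_0/f)\le(f-f_0)^2/f_0$ and $A^+*f-f_0=A^+*(f-f_0)$. The variance is at most $N\int_Bu_B^2f\le CR^{7/5}$, which suffices.

For (5.5), the real part of $e^{-i\xi_0y}\int\psi_y\,dP_n$ is a sum of iid terms bounded by $1/N$, with total variance at least $ca\rho^2$. By the Berry–Esseen theorem it falls in a given interval of length $2\rho R^{-2}$ with probability $O(a^{-1/2}(R^{-2}+\rho))$. Sum over $y$.

By Markov's inequality and a union bound over the $O(\log^2n)$ values of $m$, with high probability the regular but atypical blocks have total length at most $mR^{-1/4}$.

Finally call $B$ *good* if it is typical and $K_{9B}\le R^{3/2}$. The last requirement excludes length at most $9nK/\sqrt R$. It remains to prove (3.4) for a good block. Given (4.2), the argument is deterministic.

**Step 1: the fit is uniformly close.** By (4.1),
$$\int_{9B}|f-g|\le\rho R^2 .$$
In particular $G(J)\le C\int_Jg\le C$ for the cells in $9B$. Since $g-A^+*g=(\phi-A^+*\phi)*G$, (5.1) gives
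$$\|g-A^+*g\|_{8B}\le\rho N^{-\epsilon}R .\tag{5.6}$$
Now
$$g-f_0=A^+*(g-f_0)+(g-A^+*g),\tag{5.7}$$
and $\int_{9B}|g-f_0|\le\rho R^C$. Therefore
$$\|g-f_0\|_{8B}\le\rho R^C,\qquad\|g-a\|_{8B}\le N^{-\epsilon}.\tag{5.8}$$

Let $r_B$ be the restriction of $r=(P_n-g)/g$ to $8B$. Write $P_n-g=Z+(f-g)$ and apply (4.2). For every smooth $\psi$,
$$\Big|\int\psi\,dr_B\Big|\le\rho R^C\|\psi\|_{8B},\qquad\Big|a\int\psi\,dr_B-\int_{8B}\psi\,d(P_n-g)\Big|\le\rho N^{-\epsilon}R^C\|\psi\|_{8B}.\tag{5.9}$$

**Step 2: there are many centres.** We have
$$F*G=\tilde F*g=\tilde F*(g-f_0)+\tilde F*f_0 .$$
On $7B$ the first term is $O(N^{-\epsilon/2}R^C)$, by (5.1) and (5.8). In the second we may multiply the transform of $\tilde F$ by $\mathcal F\chi(\xi/2)$, because $f_0$ has spectrum in $[-1,1]$. This leaves a filter of size $1$ and integral $1$. Hence
$$F*G=a(1+o(1))\quad\text{on }7B .$$

Since $F$ and $G$ are nonnegative, each centre in $7B$ has mass at most $a(1+o(1))/F(0)$. Likewise each interval of length $1/\omega$ there has mass $O(a/\omega)$. Integrating $F*G$ over a cell $J\subset6B$ therefore gives $G(J)=a(1+o(1))$. Consequently
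$$k_J\ge(1-3\epsilon)\,\omega/2\pi\qquad(J\subset6B).\tag{5.10}$$

**Step 3: the fit follows the data at low frequencies.** Let $\Psi_B=\phi*r_B$. Take $y\in5B$ and $t\notin8B$. Between them lies a cell at distance between $1$ and $2$ from $y$, and it has mass at least $a/2$. Thus $g(t)\ge\frac a2\phi(|t-y|-1)$, and $\phi(t-y)/g(t)\le e^{-R}$.

It follows that $\Psi-\Psi_B$ is negligible at $y+iu$ whenever $y\in5B$ and $|u|\le2\omega$. At such points (5.9) gives
$$|\Psi(y+iu)|\le\rho R^Ce^{u^2/2v^2}.\tag{5.11}$$
Throughout the strip $|u|\le2\omega$ we also have $\log|\Psi|\le m^2+C\omega^2$, since all centres and observations lie in $[0,m]$.

Let $\omega\le V\le2\omega$. The Green function of the strip $|\operatorname{Im}z|<V$ with pole at $0$ is
$$\Gamma_V(z)=-\log|\tanh(\pi z/4V)| .$$
The function $\Gamma_V(t+iu)$ decreases in $|t|$, decays like $e^{-\pi|t|/2V}$, and satisfies
$$\int\Gamma_V(t+iu)\,dt=\pi(V-|u|).\tag{5.12}$$
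Indeed, as a function of $u$ this integral vanishes at $\pm V$ and has second derivative $-2\pi\delta_0$.

Apply the Poisson–Jensen inequality at a point $z$ of the strip with $\operatorname{Re}z\in4B$. The part of the boundary not covered by (5.11) has harmonic measure $O(e^{-cR/\omega})$, so it contributes $o(1)$. Each centre is a double zero. Hence
$$\log|\Psi(z)|+2\sum_j\Gamma_V(z-y_j)\le\frac{V^2}{2v^2}-\frac{\omega^2}2+C\log R .\tag{5.13}$$

Take $V=\omega$ and $z$ real. By (5.10), (5.12) and monotonicity, twice the sum is at least $(1-3\epsilon-o(1))\omega^2$. Therefore
$$|\Psi|\le\rho^2N^{4\epsilon}\quad\text{on }4B .$$
Since $A*r_B=\tilde A*\Psi_B$, (5.1) gives $\|A*r_B\|_{3B}\le\rho N^{-\epsilon}R$. Apply (5.9) to translates of $A$ and $A'$ to conclude that
$$\|A*g-A*P_n\|_B\le\rho N^{-\epsilon}R^C .\tag{5.14}$$

**Step 4: there are not too many centres.** Let $y\in2B$ be an integer. Recentred at $y$, the function $A^+*\psi_y$ is a filter of size $e^{-\epsilon^2\omega^2}=N^{-\epsilon^2}$. By (5.6)–(5.8),
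$$\Big|\int\psi_y(g-f_0)\Big|\le\rho N^{-\epsilon^2}R^C .$$
Together with (5.5) and (5.9), this gives $|\int\psi_y\,dr_B|\ge\rho R^{-3}$.

Now $\phi_{\sqrt2}=\phi*\phi_w$ with $w\le1$. So $\int\psi_y\,dr_B$ is the $N(y,w^2)$ average over $y'$ of
$$\int e^{i\xi_0t}\phi(t-y')\,r_B(dt).$$
By (5.9) this expression is at most $\rho R^C$ in modulus for every $y'$. It is therefore at least $\rho R^{-4}$ in modulus at some $y'$ with $|y'-y|\le C\sqrt{\log R}$. Put $u=v^2\xi_0$. By (2.1) and the negligibility of $\Psi-\Psi_B$,
$$\log|\Psi(y'+iu)|\ge\frac{u^2}{2v^2}-\frac{\omega^2}2-5\log R .$$
Use (5.13) with $V=u+\epsilon\omega$:
$$2\sum_j\Gamma_V(y'+iu-y_j)\le\frac{V^2-u^2}2+C\log R\le(1+5\epsilon)\,\epsilon\omega^2 .\tag{5.15}$$

Sum (5.15) over the integers $y$ within $\sqrt R$ of $B$. On the line at height $u$ we have $\Gamma_V\le1$. So by (5.12) and monotonicity, each centre $y_j\in B$ contributes
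$$\sum_y\Gamma_V(y'+iu-y_j)\ge\pi\epsilon\omega-C\sqrt{\log R}\ge(1-\epsilon)\pi\epsilon\omega .$$
Hence $k_B\le(1+C\epsilon)d$. With (5.10), this is the first assertion of (3.4).

**Step 5: the loss and the optimism.** For $\Theta=A$ or $Q$, put $W=\Theta*(1_BZ)$ and
$$I_\Theta=\frac Na\int_B\Theta*(g-f)\,dZ=\frac Na\int(g-f)W .$$
By (4.2), $|W|\le\rho(\log n)^C$. Outside $B$ this bound holds with any negative power of $1+\operatorname{dist}(t,B)$ as an extra factor. So the region outside $3B$ is negligible.

On the part of $3B$ where $|f-f_0|>a/\omega$, we have
$$|g-f|\le2|f-f_0|\le2\omega a^{-1}(f-f_0)^2 .$$
This part contributes $O(\rho R^C)=o(1)$ to $I_\Theta$. On the rest of $3B$, both $f$ and $g$ equal $a(1+o(1))$, and so $(g-f)^2=(2+o(1))a\,\kappa(f,g)$.

Apply the Cauchy–Schwarz inequality on this remaining set. The portion in $3B\setminus B$ contributes at most $(\log n)^C(K_{3B}/a)^{1/2}=o(R)$. For the portion in $B$ use (5.3). The result is
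$$|I_\Theta|\le\big\{(2+o(1))K_B\,(\|\Theta\|_2^2+1)R\big\}^{1/2}+o(R).\tag{5.16}$$

By (5.14) and (4.2), $I_A=\frac Na\int_B(A*Z)\,dZ+o(1)$. By (5.2) this is $(1+O(\epsilon))\,2d$. Since $\|A\|_2^2R\le2d$, (5.16) yields $K_B\ge(1-C\epsilon)d$, which is the second assertion.

Finally, by (5.6), (5.8) and (5.14),
$$\log(g/f)=u_B+\frac1aA*Z+\frac1aQ*(g-f)+e,\qquad\|e\|_B\le\rho N^{-\epsilon}R^C .$$
Integrate over $B$ against $N\,dZ$. The four terms give, in order:

- at most $R=o(d)$ in absolute value, by (5.4);
- $(1+O(\epsilon))\,2d$, by (5.2);
- at most $C\sqrt{\epsilon dK_B}+o(R)$ in absolute value, by (5.16);
- $o(1)$, by (4.2).

Since $K_B\ge d/2$, we obtain $|\nu_B-2d|\le C\sqrt\epsilon\,K_B$. □

## 6. The choice of sieve size.

We return to the original axis and to the sieves of Section 1. Let $g_\sigma$ maximize the likelihood over $S_\sigma$, and let $\tilde g_k$ maximize it over $\tilde S_k$.

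**THEOREM 3.** *Assume C1 and C2, and let $0<\gamma<p/(p+1)$.*

(a) *Let $\hat\sigma$ maximize $\sum_i\log g_\sigma(X_i)-2k(g_\sigma)$ over $n^{-\gamma}\le\sigma\le1$, to within $1$. Then, in probability,*
$$K(g_{\hat\sigma})\Big/\inf_{n^{-\gamma}\le\sigma\le1}K(g_\sigma)\to1 .$$

(b) *Let $\hat k$ maximize $\sum_i\log\tilde g_k(X_i)-2k$ over $1\le k\le n^\gamma$. Then, in probability,*
$$K(\tilde g_{\hat k})\Big/\min_{k\le n^\gamma}K(\tilde g_k)\to1 .$$

(c) *Property (1.2) holds when (1.1) is maximized, to within $1$, over any nonempty family of fixed points of the EM algorithm for the sieves $\tilde S_k$, $k\le n^\gamma$.*

**PROOF.** By Lindsay (1983), $g_\sigma$ exists, has at most $n$ kernels, and satisfies $D\le1$ with equality at its centres. It is therefore stationary, and (a) follows from Theorem 2.

For (c), merge coincident centres and delete zero weights. A fixed point of EM is then stationary and satisfies
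$$\sigma^2=\frac1n\sum_{i,j}\frac{p_j\phi_\sigma(X_i-y_j)}{g(X_i)}(X_i-y_j)^2 .$$
Thus
$$\frac1n\sum_i\min_j(X_i-y_j)^2\le\sigma^2\le1 .$$
The points within $n^{-\gamma}/(8\|f\|_\infty)$ of the centres form a union of at most $n^\gamma$ intervals, with probability at most $\frac14$ under $f$. Such unions have Vapnik–Chervonenkis dimension at most $2n^\gamma$. So with high probability none of them contains half the sample, and $\sigma\ge cn^{-\gamma}$. Apply Theorem 2 with a slightly larger $\gamma$.

For (b), the maximum over $\tilde S_k$ exists when $k<n$ and the observations are distinct. Indeed, the centres may be confined to $[0,1]$, and the likelihood tends to zero uniformly as $\sigma\to0$ or $\infty$. The maximizer is a fixed point of EM. If $\tilde g_k$ has only $k'<k$ distinct kernels, then $\tilde g_{k'}$ has the same likelihood. Hence $\tilde g_{\hat k}$ also maximizes (1.1) among the $\tilde g_k$, and (c) applies. □

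## 7. Densities with jumps.

For an example, let $f$ vanish outside $[0,1]$, have bounded variation, and be bounded below on $[0,1]$. Then C1 holds for every $p$.

We have $|\mathcal Ff|\le C/|\xi|$. By Wiener's lemma, the mean of $|\xi\,\mathcal Ff(\xi)|^2$ over $[-T,T]$ tends to the sum of the squared jumps of $f$, which is positive. Hence $\tau(T)\asymp1/T$, and C2 holds.

Schwarz's criterion, which is commonly used for mixtures, replaces the penalty $2k$ by $k\log n$. Write $Y_n\asymp_Pb_n$ if $Y_n/b_n$ and its reciprocal are bounded in probability.

**THEOREM 4.** *Let $f$ be as above and $\frac12<\gamma<1$. In either setting (a) or (b) of Theorem 3, Akaike's criterion selects a mixture with*
$$k\asymp_Pn^{1/2}(\log n)^{1/4},\qquad K\asymp_Pn^{-1/2}(\log n)^{1/4},$$
*while Schwarz's criterion selects one with*
$$k\asymp_Pn^{1/2}(\log n)^{-1/4},\qquad K\asymp_Pn^{-1/2}(\log n)^{3/4}.$$

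**PROOF.** First, every candidate satisfies
$$K\ge c\sigma .\tag{7.1}$$
To see this, stretch the axis as in Section 2, and suppose that $\int\kappa(f,g)\,dt=mK\le1$. Every unit interval then has bounded $G$-mass, so $g$ and $g'$ are bounded by a constant. But $f$ jumps at $0$. Hence $|f-g|\ge c$ on an interval of fixed length on one side of $0$, and $mK\ge c$.

Let $\lambda=2$ or $\lambda=\log n$, and put
$$b_n=(\lambda n)^{1/2}(\log n)^{1/4},\qquad s=b_n/n .$$
The density $f*\phi_s$ is bounded above and below on $[0,1]$, and $\|f*\phi_s-f\|_1\le Cs$. So $E|\ell(f*\phi_s)|\le Cns$, and therefore $-\ell(g_s)\le O_P(b_n)$. By (3.1) and (3.2),
$$nK(g_s)=O_P(b_n+k_s),\qquad k(g_s)=O_P(k_s)=O_P(b_n/\lambda).$$

In either sieve there is, with high probability, a candidate with at most $k(g_s)$ kernels and likelihood at least that of $g_s$. The selected mixture $\hat g$ thus has $-\ell+\lambda k\le O_P(b_n)$. By (3.1),
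$$-\ell+\lambda k\ge nK/2+(\lambda-2)k ,$$
and $k\le2nK$ by (3.2) and (3.3). Hence $nK(\hat g)=O_P(b_n)$ and $k(\hat g)=O_P(b_n/\lambda)$.

Let $\hat\sigma$ be the width of $\hat g$. By (3.2), $k_{\hat\sigma}=O_P(b_n/\lambda)$, that is, $1/(n\hat\sigma)=O_P(1/b_n)$. Combining this with (7.1) gives $nK(\hat g)\asymp_Pn\hat\sigma\asymp_Pb_n$. One more application of (3.2) gives $k(\hat g)\asymp_Pb_n/\lambda$. □
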